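\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\begin{frontmatter}

\title{Physical measures, arcsine laws and stability of stochastic differential equations with respect to time-changed Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the long-time behavior of stochastic differential equations (SDEs) which have a drift in natural time and a diffusion part run by an inverse stable subordinator. The coefficients are smooth and autonomous, the state space is a compact connected manifold, and the noise is elliptic. For an arbitrary drift, the asymptotic laws of the solution and of its time averages are identified. Exact integral tests are proved for the almost sure upper limits of time averages, and for the upper Lyapunov exponent of a linear system driven by the solution. If the basins of finitely many physical measures of the drift cover almost all points, then noise of any strength selects these measures: the time averages converge in law to a mixture of them with generalized arcsine weights. Suppose also that a logarithmic deviation bound holds and that almost every orbit has the Lyapunov exponent of its physical measure. Then the trivial solution of a driven nonlinear SDE is stochastically asymptotically stable if all these exponents are negative, and unstable if a single one is positive. Three examples are given, one of which shows that the deviation bound cannot be omitted.
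\end{abstract}

\end{frontmatter}

\section{Introduction}
The stability theory of stochastic differential equations (SDEs) is closely tied to ergodic theory. An elliptic diffusion on a compact connected manifold has one stationary law, and its time averages converge to that law. A linear system driven by such a diffusion has a nonrandom top Lyapunov exponent, which is a stationary average of local growth rates, see~\cite{Khas,AKO}. Thus a region of growth can be compensated by a region of decay.

Kobayashi~\cite{Kob} developed the calculus for SDEs with two clocks, such as
\begin{equation}\label{base}
\dd X(t)=\rho(X(t))\,\dd t+f(X(t))\,\dd E_t+\sum_j g_j(X(t))\,\dd B^j_{E_t},\qquad X(0)=x_0,
\end{equation}
where $E_t$ is the inverse of a $\beta$-stable subordinator. Such equations describe subdiffusion under a force which keeps acting while the noise rests~\cite{EF}. Wu~\cite{Wu1,Wu2} began the study of their stability. In~\cite{Wu1} it is derived from a Lyapunov function with $L_1V\le0$ and $L_2V\le0$, where the operators $L_1$ and $L_2$ belong to the two clocks. Nane and Ni~\cite{NN1} added L\'evy noise, and Zhang and Yuan~\cite{ZY} added delays and Markovian switching. For scalar equations, Nane and Ni~\cite{NN2} also bounded the sample Lyapunov exponent from above by means of an inequality $L_1V\le cV$, and they pointed out the leading role of the $\dd t$ drift.

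These are sufficient conditions, and they rest on pointwise inequalities. They leave open what happens when the solution moves between regions of growth and regions of decay. That question requires an ergodic theory for~\eqref{base}. The duality theorem of~\cite{Kob} supplies one only for $\rho=0$. In general $X(t)$ is neither Markovian nor a time-changed diffusion, and the flow of $\rho$ may have several attractors, possibly chaotic.

In this paper such a theory is developed for elliptic noise on a compact connected manifold. It is then applied to the trivial solution $Z=0$ of a second equation driven by $X$,
\begin{equation}\label{fibre}
\dd Z(t)=\tilde\rho(X,Z)\,\dd t+\tilde f(X,Z)\,\dd E_t+\sum_j\tilde g_j(X,Z)\,\dd B^j_{E_t},\qquad Z(0)=z_0\in\RR^n .
\end{equation}
Three results hold for every smooth $\rho$. Theorem~\ref{thmlaw} gives the asymptotic laws of $X(t)$ and of its time averages. Theorem~\ref{thmas} gives the almost sure upper limits of the time averages by an integral test. Theorem~\ref{thmlin} gives the exact upper Lyapunov exponent of the linear part of~\eqref{fibre}, with no commutativity or irreducibility hypothesis.

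The results are most explicit when the flow of $\rho$ has physical measures $\mu_1,\dots,\mu_p$ whose basins cover almost all points. Then Theorem~\ref{thmarc} shows that
\begin{equation}\label{lamperti}
\frac1t\int_0^t\delta_{X(u)}\,\dd u\ \Longrightarrow\ \frac{S_1\mu_1+\dots+S_p\mu_p}{S_1+\dots+S_p},
\end{equation}
where the $S_i$ are independent positive $\beta$-stable variables. With ordinary noise, physical measures are sought as zero-noise limits~\cite{Young}. Here they appear at a fixed noise strength, and no hyperbolicity is needed.

Let $\Phi$ be the fundamental matrix of the linear part of~\eqref{fibre}, and let $\chi(\mu_i)$ be the top Lyapunov exponent of the noiseless linear system over $\mu_i$. Assume a logarithmic deviation bound for the flow, and assume that almost every orbit has the exponent of its physical measure. Then Corollary~\ref{cormain} gives
\begin{equation}\label{maxformula}
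\limsup_{t\to\infty}\frac1t\log\|\Phi(t)\|=\max_{1\le i\le p}\chi(\mu_i)\qquad\text{a.s.},
\end{equation}
and the sign of this number, if it is not zero, decides the stability of the nonlinear equation~\eqref{fibre}. So there is no compensation between attractors, and the criterion involves neither the noise coefficients nor $\beta$. It also differs from the deterministic criterion for asymptotic stability of an invariant manifold, which involves all invariant measures~\cite{ABS}.

The law of the weights in~\eqref{lamperti} is due to Lamperti~\cite{Lam} and to Barlow, Pitman and Yor~\cite{BPY,PY}. It is known for continuous time random walks~\cite{RB} and for maps with neutral fixed points~\cite{SY}. For such maps, the almost sure limit set of the empirical measures is studied in~\cite{CMT}. In those models the motion rests at or near a point during a long wait. In~\eqref{base} it follows an arbitrary flow, and the position where a wait begins depends on the earlier waits. The integral tests below adapt ideas of Kesten~\cite{Kesten} and Erickson~\cite{Erickson} on random walks without a mean, and the instability proof uses the record times of Pliss~\cite{Pliss}.

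\section{Time-changed stochastic differential equations and their traps}
Fix $\beta\in(0,1)$. Let $U_s$ be a subordinator with $\EE e^{-\lambda U_s}=e^{-s\lambda^\beta}$, let $E_t=\inf\{s:U_s>t\}$, and let $B=(B^j)$ be a finite-dimensional Brownian motion independent of $U$. The usual augmentation of the filtration of $(U,B)$ is denoted by $(\mathcal F_s)$. Equations in the time $t$ are understood in the filtration $(\mathcal F_{E_t})$.

The following facts are standard, see~\cite{Bertoin}. The process $U$ is the sum of its jumps, and $(U_{cs})$ has the law of $(c^{1/\beta}U_s)$. The variable $U_1$ has moments of all positive orders below $\beta$ and a density of bounded variation. Also $E_t/t\to0$ a.s. The L\'evy measure $\nu$ and the potential measure are given by
\begin{equation}\label{potential}
\nu[\tau,\infty)=\frac{\tau^{-\beta}}{\Gamma(1-\beta)},\qquad \int_0^\infty\PP\{U_s\in\dd u\}\,\dd s=\frac{u^{\beta-1}}{\Gamma(\beta)}\,\dd u .
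\end{equation}

The intervals $[U_{s-},U_s)$ with $\Delta U_s>0$ are called \emph{traps}. They cover almost all of $[0,\infty)$, and $E$ is constant on each of them. A fixed $t>0$ lies a.s.\ inside a trap. The age of that trap at time $t$ has the law of $t\Theta$, where $\Theta$ is $\mathrm{Beta}(1-\beta,\beta)$. Let $P_1\ge P_2\ge\cdots$ be the lengths of the intersections of the traps with $[0,1]$. By a theorem of Pitman and Yor~\cite{PY},
\begin{equation}\label{PY}
(P_k)_{k\ge1}\text{ has the law of the ranked sequence of the ratios }\Delta U_s/U_1,\quad s\le1 .
\end{equation}

The next assumption is in force throughout.

\begin{assum}\label{as1}
$M$ is a compact connected smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$, and $x_0\in M$. The coefficients $\rho,f,g_j$ are smooth and compactly supported. The fields $\rho$, $g_j$ and $f-\frac12\sum_j(Dg_j)g_j$ are tangent to $M$, and the $g_j$ span every tangent space of $M$.
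\end{assum}

This includes elliptic equations with smooth periodic coefficients, for which $M$ is a torus. Write $m$ for the normalized volume on $M$, $\varphi_t$ for the flow of $\rho$, and $\mu(h)=\int h\,\dd\mu$. Measures are given the total variation norm $\|\mu\|=\sup_{|h|\le1}|\mu(h)|$. The letter $C$ denotes finite constants which may change from line to line.

Let $Y$ be the solution in $M$ of
\begin{equation}\label{dual}
Y_s=x_0+\int_0^sf(Y_r)\,\dd r+\sum_j\int_0^sg_j(Y_r)\,\dd B^j_r+\sum_{r\le s}\big(\varphi_{\Delta U_r}(Y_{r-})-Y_{r-}\big).
\end{equation}
This equation is well posed, since $\varphi_\tau-\mathrm{id}$ is $O(\tau)$ in $C^1$ as $\tau\to0$ and the large jumps can be interlaced. The pair $(U,Y)$ is a strong Markov process, and $\PP_x$ refers to $Y_0=x$. Put
\begin{equation}\label{interp}
X(t)=\varphi_{t-U_{s-}}(Y_{s-})\qquad\text{for }U_{s-}\le t\le U_s .
\end{equation}
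Then $X(t)=Y_{E_t-}$ for $\dd E_t$-almost all $t$. Hence the change-of-variable formula $\int_0^{E_t}H_s\,\dd B_s=\int_0^tH_{E_u}\,\dd B_{E_u}$ and its analogue for $\dd s$ show that $X$ solves~\eqref{base}. The solution is unique by~\cite[Lemma 4.1]{Kob}. The point $Y_{s-}$ is called the \emph{entrance point} of the trap $[U_{s-},U_s)$.

Let $Q_s$ be the semigroup of~\eqref{dual} without the jump term. The classical estimates for elliptic heat kernels~\cite{Friedman} give $c_0>0$ such that, for $0<s\le1$,
\begin{equation}\label{heat}
\|\nabla Q_sh\|_\infty\le Cs^{-1/2}\|h\|_\infty,\qquad Q_s(x,\cdot)\le Cs^{-d/2}m,\qquad Q_1(x,\cdot)\ge c_0m .
\end{equation}
The following lemma shows that the position becomes independent of the clock.

\begin{lem}\label{lemmix}
The process $Y$ has a unique stationary law $\pi$, and the following statements hold uniformly in $x\in M$.
\begin{enumerate}
\item[1)] $\|\Law_x(Y_s)-\pi\|\le Ce^{-cs}$ for some $c>0$.
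\item[2)] $\pi$ is equivalent to $m$, and $\pi(D)\le Cm(D)^{1/d}$ for all Borel sets $D$.
\item[3)] $\|\Law_x(U_s,Y_s)-\Law(U_s)\otimes\pi\|\le Cs^{-1/4}$.
\item[4)] Let $R_x=\int_0^\infty\Law_x(U_s,Y_s)\,\dd s$ and $R=\Gamma(\beta)^{-1}u^{\beta-1}\dd u\otimes\pi$. The total variation of $R_x-R$ on $[0,t]\times M$ is $o(t^\beta)$ as $t\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $U$, the process $Y$ is a time-inhomogeneous Markov process. Let $\Pi_k$ be its transition kernel from time $k$ to time $k+1$. These kernels are independent and identically distributed. For smooth $h$ put $h_s=Q_{1-s}h$. It\^o's formula for $h_s(Y_s)$, applied conditionally on $U$, yields
\begin{equation}\label{duhamel}
\Pi_0h(x)-Q_1h(x)=\EE_x\Big[\sum_{s\le1}\big(h_s(\varphi_{\Delta U_s}Y_{s-})-h_s(Y_{s-})\big)\,\Big|\,U\Big].
\end{equation}
By~\eqref{heat},
\begin{equation}\label{close}
\|\Pi_0(x,\cdot)-Q_1(x,\cdot)\|\le C_0J,\qquad J=\int_0^1(1-s)^{-1/2}\,\dd U_s,
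\end{equation}
where $C_0$ depends on $\rho$ only through a bound for $|\rho|$. The jumps smaller than $\delta$ contribute to $J$ a variable with mean $C\delta^{1-\beta}$. Independently of them, there is no larger jump in $[0,1]$ with positive probability. Hence $\PP\{J<\eta\}>0$ for all $\eta>0$.

The Dobrushin contraction coefficient of $\Pi_0$ is at most $\min(1,1-c_0+C_0J)$, and the mean $\kappa$ of this bound is less than one. Contraction coefficients are submultiplicative, so
\begin{equation}\label{forget}
\|\Law_x(U_k,Y_k)-\Law_{x'}(U_k,Y_k)\|\le2\kappa^k\qquad\text{for all }x,x'\in M .
\end{equation}
This gives the existence and uniqueness of $\pi$, and also 1).

By stationarity and~\eqref{close},
\begin{equation}\label{lowerpi}
\pi(D)\ge\EE\big(c_0m(D)-C_0J\big)^+,
\end{equation}
which is positive if $m(D)>0$. Next let $0\le h\le1$ be smooth and put $r=1-s$. By~\eqref{heat},
\[
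\|Q_{r/2}h\|_\infty\le\min\big(1,Cr^{-d/2}m(h)\big)\le Cr^{-1/2}m(h)^{1/d},
\]
and therefore
\[
|h_s(\varphi_\tau x)-h_s(x)|\le Cr^{-1/2}m(h)^{1/d}\min(1,\tau r^{-1/2}).
\]
The integral of the right side against $\nu(\dd\tau)$ is $Cr^{-(1+\beta)/2}m(h)^{1/d}$, which is integrable over $0<r<1$. Take expectations in~\eqref{duhamel} with $x$ distributed as $\pi$. The compensation formula gives $\pi(h)\le Cm(h)^{1/d}$. Monotone approximation of open sets and outer regularity complete 2).

For 3) it suffices to take $s\ge4$. Let $k=\lfloor\sqrt s\rfloor$. Let $(U'',Y'')$ have the law of $(U_k,Y_k)$ under $\PP_\pi$, and let $U'$ be an independent copy of $U_{s-k}$. By the Markov property at $s-k$ and~\eqref{forget}, the law of $(U_s,Y_s)$ is within $2\kappa^k$ of that of $(U'+U'',Y'')$. Scaling and the bounded variation of the stable density give
\[
\|\Law(U'+u)-\Law(U')\|\le C\min(1,us^{-1/\beta})\le Cu^{\beta/2}s^{-1/2}.
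\]
Also $\EE(U'')^{\beta/2}=Ck^{1/2}$. So both $\Law(U'+U'',Y'')$ and $\Law(U_s)\otimes\pi$ are within $Cs^{-1/4}$ of $\Law(U')\otimes\pi$. This proves 3).

Finally, split the integral defining $R_x-R$ at $s=bt^\beta$. By 3) and scaling, the total variation in 4) is at most
\[
C(bt^\beta)^{3/4}+2t^\beta\int_b^\infty\PP\{U_s\le1\}\,\dd s .
\]
Divide by $t^\beta$, let $t\to\infty$, and then let $b\to\infty$.
\end{proof}

\section{Time averages and stability of stochastic differential equations driven by a time-changed Brownian motion}
This section treats the time averages of~\eqref{base} first and the stability of~\eqref{fibre} afterwards. All statements hold for every $x_0\in M$. Let $\mathcal P(M)$ be the compact space of probability measures on $M$ with the weak topology, and put
\[
\Lambda_t=\frac1t\int_0^t\delta_{X(u)}\,\dd u,\qquad e_t^x=\frac1t\int_0^t\delta_{\varphi_ux}\,\dd u .
\]

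\begin{defn}
Write $e^x=\lim_{t\to\infty}e_t^x$ when the limit exists. The basin of $\mu\in\mathcal P(M)$ is $\mathcal B(\mu)=\{x:e^x=\mu\}$, and $\mu$ is a physical measure if $m(\mathcal B(\mu))>0$. The flow is called statistical if $e^x$ exists for $m$-almost all $x$. In that case $K$ denotes the closed convex hull of the $m$-essential range of $x\mapsto e^x$.
\end{defn}

Let $\xi,\xi_1,\xi_2,\dots$ be independent points with law $\pi$, independent also of $U$ and $\Theta$.

\begin{thm}\label{thmlaw}
For every drift $\rho$ satisfying Assumption~\ref{as1}, as $t\to\infty$,
\begin{enumerate}
\item[1)] $\|\Law X(t)-\Law\varphi_{t\Theta}(\xi)\|\to0$;
\item[2)] $\EE H(\Lambda_t)-\EE H\big(\sum_kP_k\,e^{\xi_k}_{tP_k}\big)\to0$ for every continuous $H:\mathcal P(M)\to\RR$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Let $\mathcal N_t$ be the set of triples $(U_{s-},\Delta U_s,Y_{s-})$ with $U_{s-}\le t$ and $\Delta U_s>\varepsilon t$. Let $\mathcal N_t'$ be obtained from it by replacing the entrance points by independent points with law $\pi$. Both sets have at most $1+1/\varepsilon$ elements.

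Describe a chronologically ordered $k$-tuple from $\mathcal N_t$ by its entrance points $y_i$, its lengths $\tau_i$ and its gaps $u_i$. Here $u_1$ is the starting time of the first selected trap, and $u_i$ is the time between the end of the $(i-1)$st selected trap and the start of the $i$th. By the compensation formula and the strong Markov property, the mean measure of these tuples is
\begin{equation}\label{corr}
R_{x_0}(\dd u_1,\dd y_1)\nu(\dd\tau_1)\prod_{i=2}^kR_{\varphi_{\tau_{i-1}}y_{i-1}}(\dd u_i,\dd y_i)\nu(\dd\tau_i),
\end{equation}
restricted to the set where all $\tau_i>\varepsilon t$ and the last trap starts by time $t$. For $\mathcal N_t'$ the same formula holds with $R$ in place of each $R_x$.

On $\{u_i\le t,\ \tau_i>\varepsilon t\}$ each of the $k$ factors has mass $C\varepsilon^{-\beta}$, by~\eqref{potential}. Replacing $R_x$ by $R$ changes a factor by $o(1)$ in total variation, uniformly in $x$, by Lemma~\ref{lemmix}. Thus the factorial moment measures of $\mathcal N_t$ and $\mathcal N_t'$ differ by $o(1)$. When the number of points is bounded, inclusion--exclusion expresses the law of a point process through finite linear combinations of marginals of these measures~\cite[Section 5.4]{DVJ}. Consequently
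\begin{equation}\label{marks}
\|\Law\mathcal N_t-\Law\mathcal N_t'\|\to0 .
\end{equation}

By~\eqref{interp}, $X(t)$ is a function of $\mathcal N_t$ unless the trap containing $t$ has length at most $\varepsilon t$. The probability of this exception does not depend on $t$ and tends to zero with $\varepsilon$. Hence~\eqref{marks} gives 1).

Also $\Lambda_t=\sum(\ell/t)e^y_\ell$, where the sum is over the traps, $y$ is the entrance point, and $\ell$ is the length of the part of the trap in $[0,t]$. The total weight of the traps outside $\mathcal N_t$ has a law which does not depend on $t$, and it tends to zero with $\varepsilon$. Since $H$ is uniformly continuous, \eqref{marks} and scaling give 2).
\end{proof}

The next theorem concerns statistical flows. No mixing property of the flow is required.

\begin{thm}\label{thmarc}
If the flow is statistical, then $\Law X(t)$ converges weakly to $\int e^x\pi(\dd x)$, and $\Lambda_t$ converges in law to $\Lambda_\infty=\sum_kP_ke^{\xi_k}$.

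In particular, suppose that the basins of the physical measures $\mu_1,\dots,\mu_p$ cover $m$-almost all of $M$, and put $w_i=\pi(\mathcal B(\mu_i))$. Then every $w_i$ is positive, $\Law X(t)\to\sum_iw_i\mu_i$, and~\eqref{lamperti} holds with independent $S_i$ such that $\EE e^{-\lambda S_i}=e^{-w_i\lambda^\beta}$.
\end{thm}

\begin{proof}
Let $e^x$ exist and let $h$ be continuous. Then $\int_0^1b(\theta)h(\varphi_{t\theta}x)\,\dd\theta\to e^x(h)\int_0^1b$ for every step function $b$, and hence for every $b\in L^1(0,1)$. Take for $b$ the density of $\Theta$. Since $\pi$ is equivalent to $m$, the first two assertions follow from Theorem~\ref{thmlaw} and dominated convergence, and $w_i>0$.

For~\eqref{lamperti}, use~\eqref{PY} and mark each jump of $U$ in $[0,1]$ by an independent point with law $\pi$. Let $S_i$ be the sum of the jumps whose marks lie in $\mathcal B(\mu_i)$. By the marking theorem for Poisson processes, the $S_i$ are independent and have the stated laws.
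\end{proof}

The almost sure behavior is more delicate. Rare entrance points are eventually met, and a single trap can be much longer than the entire past. Let $\psi:[0,\infty)\times M\to\RR$ be continuous, with $\psi(0,x)=0$ and $|\psi(t,x)-\psi(t',x)|\le C|t-t'|$. Define the finite number
\begin{equation}\label{star}
\psi^*=\sup\Big\{a\in\RR:\int_1^\infty\pi\{x:\psi(t,x)>at\}\,\frac{\dd t}t=\infty\Big\}
\end{equation}
and the sum over traps
\[
S_\psi(t)=\sum_{s:\,U_{s-}<t}\psi\big(\Delta U_s\wedge(t-U_{s-}),\,Y_{s-}\big).
\]

\begin{lem}\label{lemtrap}
Almost surely the following statements hold.
\begin{enumerate}
\item[1)] For all $a<\psi^*$ and $\varepsilon>0$, there are arbitrarily large $T$ for which some trap has $U_{s-}\le\varepsilon T$, $\Delta U_s\ge T$ and $\psi(T,Y_{s-})>aT$.
\item[2)] $\limsup_{t\to\infty}S_\psi(t)/t=\psi^*$.
\end{enumerate}
\end{lem}

\begin{proof}
For 1) it suffices to fix $a<\psi^*$ and $\varepsilon\in(0,1)$. Put $D(t)=\{x:\psi(t,x)>at\}$. In each interval $[2^{j/\beta},2^{(j+1)/\beta})$ choose a point where $\pi(D(t))$ is at least half of its supremum, and keep either the even or the odd $j$. This gives a sequence with $t_{j+1}^\beta\ge2t_j^\beta$ and $\sum_j\pi(D(t_j))=\infty$.

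Let $\eta\in(0,1/2)$. Choose $\delta>0$ with $\PP\{U_\delta\le\varepsilon/2\}\ge1-\eta$, and put $s_j=\delta t_j^\beta$. The event $\mathcal G_j=\{U_{s_j}\le\varepsilon t_j/2\}$ has probability at least $1-\eta$. Let $\mathcal A_j$ be the event that some $s\in(s_j,2s_j]$ satisfies
\[
U_{s-}-U_{s_j}\le\varepsilon t_j/2,\qquad\Delta U_s\ge t_j,\qquad Y_{s-}\in D(t_j).
\]
There is at most one such $s$, and $\mathcal A_j\in\mathcal F_{s_{j+1}}$. The compensation formula and part 3) of Lemma~\ref{lemmix} yield
\begin{align*}
\PP(\mathcal A_j\,|\,\mathcal F_{s_j})&=\nu[t_j,\infty)\int_0^{s_j}\PP_{Y_{s_j}}\{U_r\le\varepsilon t_j/2,\ Y_r\in D(t_j)\}\,\dd r\\
&\ge\frac{\delta\,\pi(D(t_j))}{2\Gamma(1-\beta)}-Ct_j^{-\beta/4}.
\end{align*}
The last terms are summable.

The series $\sum_j\pi(D(t_j))\one_{\mathcal G_j}$ diverges with probability at least $1-\eta$. Otherwise it would be bounded on an event of probability $\eta'>\eta$, while its integral over that event is at least $(\eta'-\eta)\sum_j\pi(D(t_j))=\infty$. By L\'evy's conditional Borel--Cantelli lemma, $\mathcal G_j\cap\mathcal A_j$ occurs infinitely often with probability at least $1-\eta$. Since $\eta$ is arbitrary, 1) follows.

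For a trap as in 1), $S_\psi(U_{s-}+T)\ge aT-C\varepsilon T$. This proves the lower bound in 2).

For the upper bound fix $a'>a>\psi^*$ and define
\[
H(x,\tau)=\max_{0\le t\le\tau}\big(\psi(t,x)-a't\big),\qquad D_j=\{x:\psi(t,x)>a't\text{ for some }t\in[2^j,2^{j+1}]\}.
\]
Then $0\le H(x,\tau)\le C\tau$. By the Lipschitz property there is $\eta\in(0,1)$ such that $\psi(t,x)>a't$ implies $\psi(t',x)>at'$ for all $t'\in[t,(1+\eta)t]$. Therefore
\[
\log(1+\eta)\,\pi(D_j)\le\int_{2^j}^{2^{j+2}}\pi\{x:\psi(t,x)>at\}\,\frac{\dd t}t,
\]
and $\sum_{j\ge0}\pi(D_j)<\infty$. Locating the time at which the maximum in $H$ is attained gives
\[
H(x,\tau)^\beta\le C+C\sum_{j\ge0}2^{j\beta}\one_{D_j}(x)\one_{\{\tau\ge2^j\}} .
\]
Hence, by~\eqref{potential},
\begin{equation}\label{Hmoment}
\int_M\int_1^\infty H(x,\tau)^\beta\,\nu(\dd\tau)\pi(\dd x)<\infty .
\end{equation}

Put $H_s=H(Y_{s-},\Delta U_s)$ and $k(x,u)=\int_1^\infty\min(1,H(x,\tau)/u)\,\nu(\dd\tau)$. The function $k$ is bounded and nonincreasing in $u$. Use the compensation formula, the inequality $U_s\ge U_{s/2}$, and part 1) of Lemma~\ref{lemmix} on $[s/2,s]$. This yields
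\begin{align*}
\EE\sum_{s:\,\Delta U_s>1}\min\Big(1,\frac{H_s}{U_{s-}}\Big)&\le\int_0^\infty\EE\,k(Y_s,U_{s/2})\,\dd s\\
&\le C+\frac2{\Gamma(\beta)}\int_M\int_0^\infty k(x,u)u^{\beta-1}\,\dd u\,\pi(\dd x).
\end{align*}
The right side is finite by~\eqref{Hmoment}, because $\int_0^\infty\min(1,H/u)u^{\beta-1}\dd u=H^\beta/(\beta(1-\beta))$. Thus $\sum_{\Delta U_s>1}H_s/U_{s-}<\infty$ a.s.

By dominated convergence, the sum of $H_s/t$ over the traps with $\Delta U_s>1$ and $U_{s-}<t$ tends to zero. The traps with $\Delta U_s\le1$ and $U_{s-}<t$ contribute $O(E_t)=o(t)$ to $\sum H_s$, by the strong law for the small jumps of $U$. Hence
\[
S_\psi(t)\le a't+\sum_{s:\,U_{s-}<t}H_s=a't+o(t),
\]
and it remains to let $a'\downarrow\psi^*$.
\end{proof}

For continuous $h$, let $h^*$ be the number~\eqref{star} for $\psi(t,x)=t\,e_t^x(h)$. Define
\[
K^*=\{\mu\in\mathcal P(M):\mu(h)\le h^*\text{ for all }h\in C(M)\}.
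\]
Every $\mu\in K^*$ is invariant under the flow, since $\psi$ is bounded for the functions $\pm(h\circ\varphi_u-h)$.

\begin{thm}\label{thmas}
Let $\mathcal L$ be the set of limit points of $\Lambda_t$ as $t\to\infty$.
\begin{enumerate}
\item[1)] For every drift $\rho$ satisfying Assumption~\ref{as1}, almost surely $\limsup_{t\to\infty}\Lambda_t(h)=h^*$ for all $h\in C(M)$, and the closed convex hull of $\mathcal L$ is $K^*$.
\item[2)] If the flow is statistical, then $\mathcal L\supset K$ a.s. Moreover $\mathcal L=K$ a.s.\ if and only if
\begin{equation}\label{rate}
\int_1^\infty\pi\{x:e_t^x(h)>a\}\,\frac{\dd t}t<\infty\qquad\text{for all }h\in C(M),\ a>\max_{\mu\in K}\mu(h).
\end{equation}
\item[3)] Condition~\eqref{rate} holds for all admissible $f,g_j$ and all $\beta$ if, for each such $h$ and $a$,
\begin{equation}\label{lograte}
m\{x:e_t^x(h)>a\}=O\big((\log t)^{-q}\big)\qquad\text{for some }q>d .
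\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
For $\psi(t,x)=t\,e_t^x(h)$, formula~\eqref{interp} gives $S_\psi(t)=t\Lambda_t(h)$. Apply Lemma~\ref{lemtrap} to a countable dense set of functions $h$. Both $h^*$ and $\limsup\Lambda_t(h)$ are $1$-Lipschitz in $h$, so they agree for all $h$. Thus $\max_{\mu\in\mathcal L}\mu(h)=h^*$, and the Hahn--Banach theorem completes 1).

Let the flow be statistical and let $\mathcal O$ be a closed ball, in a metric for $\mathcal P(M)$, centered at a point of $K$. Its interior contains a convex combination $\sum_{i\le k}b_i\sigma_i$ with $b_1>\dots>b_k>0$ and with the $\sigma_i$ in the essential range of $e^x$. With positive probability $U$ has, in $[0,1]$, one jump near each $b_i$, while its other jumps have a small sum. Independently, each $e^{\xi_i}$ is near $\sigma_i$ with positive probability. By~\eqref{PY}, $\Lambda_\infty$ lies in the interior of $\mathcal O$ with some probability $c>0$.

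By Theorem~\ref{thmarc}, the event $\mathcal A=\{\mathcal L\cap\mathcal O\ne\emptyset\}$ satisfies $\PP_x(\mathcal A)\ge c$ for every $x$. The set $\mathcal L$ is unchanged when the path on $[0,U_k]$ is deleted. Hence $\PP(\mathcal A\,|\,\mathcal F_k)=\PP_{Y_k}(\mathcal A)\ge c$ for all $k$, and L\'evy's zero-one law gives $\PP(\mathcal A)=1$. A countable family of balls shows that $\mathcal L\supset K$ a.s.

Condition~\eqref{rate} says that $h^*\le\max_{\mu\in K}\mu(h)$ for all $h$. By 1), this is equivalent to $\mathcal L\subset K$ a.s. This proves 2). Part 3) follows from $\pi(D)\le Cm(D)^{1/d}$.
\end{proof}

In particular, it can be decided for any drift whether the ergodic theorem holds.

\begin{corr}\label{corerg}
Let $\mu\in\mathcal P(M)$. Then $\Lambda_t\to\mu$ in probability if and only if $e_t^x\to\mu$ in $m$-measure. The convergence is almost sure if and only if
\[
\int_1^\infty\pi\{x:|e_t^x(h)-\mu(h)|>\varepsilon\}\,\frac{\dd t}t<\infty\qquad\text{for all }h\in C(M),\ \varepsilon>0 .
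\]
\end{corr}

\begin{proof}
Convergence in $m$-measure and in $\pi$-measure are equivalent, so Theorem~\ref{thmlaw} gives the sufficiency in the first statement. Conversely, let $\Lambda_t\to\mu$ in probability and let $|h|\le1$. On $\{P_1>1-\varepsilon\}$, the sum $\sum_kP_ke_{tP_k}^{\xi_k}(h)$ is within $2\varepsilon$ of $e_t^{\xi_1}(h)$. Theorem~\ref{thmlaw} then gives
\[
\PP\{P_1>1-\varepsilon\}\,\pi\{x:|e_t^x(h)-\mu(h)|>3\varepsilon\}\to0,
\]
and the first factor is positive. The second statement is part 1) of Theorem~\ref{thmas} for $h$ and $-h$.
\end{proof}

The rest of the section deals with the stability of~\eqref{fibre}, under the following assumption.

\begin{assum}\label{as2}
The maps $\tilde\rho,\tilde f,\tilde g_j:M\times\RR^n\to\RR^n$ are smooth, vanish at $z=0$, and have bounded first and second derivatives in $z$.
\end{assum}

The noise in~\eqref{fibre} may be degenerate, and it may include components $B^j$ for which $g_j=0$.

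\begin{defn}[cf.~\cite{Khas,Wu1}]
The trivial solution of~\eqref{fibre} is called
\begin{enumerate}
\item[1)] stochastically stable if $\PP\{\sup_t|Z(t)|\ge r\}\to0$ as $z_0\to0$ for each $r>0$, and unstable otherwise;
\item[2)] stochastically asymptotically stable if, in addition to 1), $\PP\{Z(t)\to0\}\to1$ as $z_0\to0$;
\item[3)] globally stochastically asymptotically stable if, in addition to 1), $Z(t)\to0$ a.s.\ for every $z_0$.
\end{enumerate}
\end{defn}

Let $A(x),F(x),G_j(x)$ be the derivatives in $z$ of $\tilde\rho,\tilde f,\tilde g_j$ at $(x,0)$. The linear part of~\eqref{fibre} and its noiseless version are
\begin{gather}
\dd\Phi=A(X)\Phi\,\dd t+F(X)\Phi\,\dd E_t+\sum_jG_j(X)\Phi\,\dd B^j_{E_t},\qquad\Phi(0)=I,\label{lin}\\
\partial_t\Psi_t(x)=A(\varphi_tx)\Psi_t(x),\qquad\Psi_0(x)=I .\notag
\end{gather}
Put $h_N(x)=N^{-1}\log\|\Psi_N(x)\|$. For a flow-invariant $\mu$, subadditivity shows that $\mu(h_N)$ is nonincreasing along $N=2^k$. Its limit $\chi(\mu)$ is the top Lyapunov exponent over $\mu$. The function $\chi$ is affine and upper semicontinuous.

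A point $x$ is called \emph{regular} if $e^x$ exists and $t^{-1}\log\|\Psi_t(x)\|\to\chi(e^x)$. For $n=1$ one has $\chi(\mu)=\mu(A)$, so the existence of $e^x$ already implies regularity.

\begin{lem}\label{lemtools}
\begin{enumerate}
\item[1)] There is $C_1$, independent of $z_0$, such that $e^{-C_1(t+E_t)}W(t)$ is a nonnegative supermartingale when $W$ is the squared Hilbert--Schmidt norm of $\Phi$ or of $\Phi^{-1}$, and when $W=|Z-\Phi z_0|^2+|Z|^4$.
\item[2)] For $N>0$ define
\[
V(x,z)=\exp\Big(\frac1N\int_0^N\log|\Psi_u(x)z|\,\dd u\Big),\qquad V(x,0)=0 .
\]
Then $V$ is smooth for $z\ne0$ and positively homogeneous of degree one in $z$. In particular $C^{-1}|z|\le V\le C|z|$ and $|\partial_zV|\le C$, with $C$ depending on $N$. For $z\ne0$,
\begin{equation}\label{Vdot}
\frac{\dd}{\dd t}\log V(\varphi_tx,\Psi_t(x)z)\le h_N(\varphi_tx).
\end{equation}
\item[3)] $h_N^*$ decreases to $\max_{\mu\in K^*}\chi(\mu)$ along $N=2^k$.
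\end{enumerate}
\end{lem}

\begin{proof}
Both $\Phi$ and $\Phi^{-1}$ solve linear equations with bounded coefficients. Moreover
\[
|\tilde\rho(X,Z)|\le C|Z|,\qquad|\tilde\rho(X,Z)-A(X)\Phi z_0|\le C|Z-\Phi z_0|+C|Z|^2,
\]
and similarly for $\tilde f$ and $\tilde g_j$. In each of the three cases, It\^o's formula shows that the finite variation part of $\dd W$ is at most $C_1W(\dd t+\dd E_t)$. Since a nonnegative local supermartingale is a supermartingale, 1) follows.

In 2), smoothness and homogeneity are clear. The left side of~\eqref{Vdot} equals $N^{-1}\log(|\Psi_{t+N}(x)z|/|\Psi_t(x)z|)$, and $\Psi_{t+N}(x)=\Psi_N(\varphi_tx)\Psi_t(x)$.

By Theorem~\ref{thmas}, $h_N^*=\max_{\mu\in K^*}\mu(h_N)$. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. This gives 3).
\end{proof}

\begin{thm}\label{thmlin}
Under Assumptions~\ref{as1} and~\ref{as2}, almost surely
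\[
\limsup_{t\to\infty}\frac1t\log\|\Phi(t)\|=\lambda^*:=\sup\Big\{a:\int_1^\infty\pi\{x:\|\Psi_t(x)\|>e^{at}\}\,\frac{\dd t}t=\infty\Big\}.
\]
The number $\lambda^*$ does not depend on $F$ and $G_j$, and
\begin{equation}\label{sandwich}
\operatorname*{ess\,sup}_{x}\ \liminf_{t\to\infty}\frac1t\log\|\Psi_t(x)\|\ \le\ \lambda^*\ \le\ \max_{\mu\in K^*}\chi(\mu),
\end{equation}
where the essential supremum refers to $m$. The trivial solution of the linear system~\eqref{lin} is globally stochastically asymptotically stable if $\lambda^*<0$, and unstable if $\lambda^*>0$.
\end{thm}

\begin{proof}
The function $\psi(t,x)=\log\|\Psi_t(x)\|$ satisfies the hypotheses of Lemma~\ref{lemtrap}, and $\psi^*=\lambda^*$. For $z\ne0$ put $v(t)=\Phi(t)z/|\Phi(t)z|$. In It\^o's formula for $\log|\Phi(t)z|$, the integrands of $\dd E$ and $\dd B_E$ are bounded. Since $E_t=o(t)$,
\begin{equation}\label{lognorm}
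\log|\Phi(t)z|=\int_0^t\langle A(X(u))v(u),v(u)\rangle\,\dd u+o(t)\qquad\text{a.s.}
\end{equation}
Consider an initial part, of length $\ell$, of a trap with entrance point $y$. The integral over it equals $\log|\Psi_\ell(y)v|$ for a unit vector $v$, so it is at most $\psi(\ell,y)$. Hence $\log|\Phi(t)z|\le S_\psi(t)+o(t)$. Lemma~\ref{lemtrap}, with $z$ running over a basis, shows that the upper limit is at most $\lambda^*$.

Nonnegative supermartingales are a.s.\ bounded. So Lemma~\ref{lemtools} gives $\log\|\Phi(u)^{-1}\|\le Cu+O(1)$ a.s., with a nonrandom $C$. For a trap as in part 1) of Lemma~\ref{lemtrap},
\[
\log\|\Phi(U_{s-}+T)\|\ge\log\|\Psi_T(Y_{s-})\|-\log\|\Phi(U_{s-})^{-1}\|\ge aT-C\varepsilon T-O(1).
\]
Letting $T\to\infty$, $\varepsilon\to0$ and $a\uparrow\lambda^*$ proves the formula.

If $\liminf\psi(t,x)/t>a$ on a set of positive measure, then $\pi\{x:\psi(t,x)>at\}$ is bounded away from zero for large $t$, so $\lambda^*\ge a$. By~\eqref{Vdot}, $\psi(t,x)\le t\,e_t^x(h_N)+C$, so $\lambda^*\le h_N^*$. Part 3) of Lemma~\ref{lemtools} now gives~\eqref{sandwich}.

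If $\lambda^*<0$, then $\Phi(t)$ is a.s.\ bounded and tends to zero. If $\lambda^*>0$, then for some basis vector $z$ the solution $\Phi(t)z$ is unbounded with probability at least $1/n$. Both stability assertions follow by linearity.
\end{proof}

The last theorem passes to the nonlinear equation. Its first part replaces the sign conditions of~\cite{Wu1} by an averaged condition on $L_1V$ and a growth bound on $L_2V$. As in~\cite{NN2}, the latter suffices because $E_t=o(t)$.

\begin{thm}\label{thmnonlin}
Let Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}
\item[1)] If $\chi(\mu)<0$ for all $\mu\in K^*$, then the trivial solution of~\eqref{fibre} is stochastically asymptotically stable.
\item[2)] If the regular points $x$ with $\chi(e^x)>0$ form a set of positive volume, then it is unstable.
\end{enumerate}
\end{thm}

\begin{proof}
1) By Lemma~\ref{lemtools}, choose $N$ and $\eta>0$ with $h_N^*+\eta<0$. Let $L_1V$ and $L_2V$ be the coefficients of $\dd t$ and $\dd E_t$ in It\^o's formula for $V(X,Z)$. For $z_0\ne0$ the process $Z$ never vanishes, because it solves a linear equation with bounded adapted coefficients. By~\eqref{Vdot}, homogeneity and Assumption~\ref{as2},
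\[
L_1V\le(h_N+C|z|)V,\qquad L_2V\le CV .
\]
Take any $r>0$ with $Cr\le\eta$, and put
\[
T_r=\inf\{t:|Z(t)|\ge r\},\qquad\Xi(t)=\exp\big(t\Lambda_t(h_N)+\eta t+CE_t\big).
\]
The process $V(X,Z)/\Xi$ stopped at $T_r$ is a nonnegative supermartingale. So, with probability at least $1-\varepsilon$,
\[
|Z(t)|\le C\varepsilon^{-1}|z_0|\,\Xi(t)\qquad\text{for all }t\le T_r .
\]
The continuous process $\Xi$ does not depend on $z_0$, and it tends to zero a.s.\ by Theorem~\ref{thmas}. For small $z_0$ it follows that $T_r=\infty$ and $Z(t)\to0$ with probability at least $1-2\varepsilon$.

2) The solution will be shown to escape during one long trap. For a regular $x$ with $\chi(e^x)>0$, one has $e^x(h_N)<2\chi(e^x)$ for some $N=2^k$. Hence there are $N$, $c>0$, $t_0$ and a Borel set $D$ with $\pi(D)>0$ such that
\begin{equation}\label{gap}
2\log\|\Psi_t(x)\|-\int_0^th_N(\varphi_ux)\,\dd u\ge4ct\qquad\text{for }x\in D,\ t\ge t_0 .
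\end{equation}
Below, $t$ is a large parameter, and no constant depends on it.

\emph{The time before the trap.} Apply the maximal inequality to the supermartingales of Lemma~\ref{lemtools}, and recall that $E_t=o(t)$. One can then fix $\varepsilon\in(0,1)$ so that each of the bounds
\begin{gather}
\sup_{u\le\varepsilon t}\|\Phi(u)^{\pm1}\|\le e^{ct/10},\label{pre1}\\
\sup_{u\le\varepsilon t}|Z(u)-\Phi(u)z_0|\le e^{ct/10}|z_0|^2\label{pre2}
\end{gather}
fails with probability $o(1)$ as $t\to\infty$, uniformly in $z_0$.

Let $\Omega_t$ be the event that~\eqref{pre1} holds and that some trap of length at least $t$ starts at a time $u_0\le\varepsilon t$ with an entrance point $y\in D$. There is at most one such trap, so it exists with probability $\nu[t,\infty)R_{x_0}([0,\varepsilon t]\times D)$. By Lemma~\ref{lemmix},
\begin{equation}\label{Omega}
\PP(\Omega_t)\to\frac{\varepsilon^\beta\pi(D)}{\Gamma(1+\beta)\Gamma(1-\beta)}>0 .
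\end{equation}

\emph{Record times inside the trap.} On $\Omega_t$, there is a standard basis vector $v$ for which $\zeta(u)=\Psi_u(y)\Phi(u_0)v$ satisfies
\[
|\zeta(t)|\ge n^{-1/2}e^{-ct/10}\|\Psi_t(y)\| .
\]
For $0\le u\le t$ put
\[
w(u)=\log V(\varphi_uy,\zeta(u)),\qquad k(u)=h_N(\varphi_uy),\qquad I(u)=\int_0^u(2w'-k-c).
\]
Then $w'\le k\le C$ by~\eqref{Vdot}, and $|w(0)|\le ct/10+C$. By~\eqref{gap},
\[
I(t)\ge4ct-\tfrac4{10}ct-ct-C\ge2ct .
\]
For $\gamma\in[ct,2ct]$ let $T=T(\gamma)\le t$ be the first time at which $I=\gamma$. Then
\begin{equation}\label{record}
\int_0^T(2w'-k)\ge ct,\qquad\int_u^T(2w'-k)\ge c(T-u)\quad\text{for }0\le u\le T .
\end{equation}

\emph{Comparison with the linear solution.} Let $r>0$ be a small constant, and put $\delta=\delta(\gamma)=re^{-w(T)}$. Consider the solution with $z_0=\delta v$, and suppose that it satisfies~\eqref{pre2}. During the trap it solves an ordinary differential equation. Its relative error
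\[
q(u)=\frac{V\big(\varphi_uy,\ Z(u_0+u)-\delta\zeta(u)\big)}{\delta e^{w(u)}}
\]
is absolutely continuous. By~\eqref{pre2} and the bound on $w(0)$,
\[
q(0)\le C\delta e^{ct/10-w(0)}\le\delta e^{w(0)+ct}.
\]
As long as $q\le1$, one has $|Z(u_0+u)|\le C\delta e^{w(u)}$. Then~\eqref{Vdot}, together with $|\partial_zV|\le C$ and $|\tilde\rho(x,z)-A(x)z|\le C|z|^2$, gives
\[
q'\le(k-w')q+C\delta e^w\qquad\text{a.e.}
\]
Here $k-w'\ge0$ and $\delta e^{w(u)}=r\exp(-\int_u^Tw')$. Gronwall's inequality and~\eqref{record} show that, for $u\le T$ and until $q$ reaches $1$,
\[
q(u)\le r\exp\Big(ct-\int_0^T(2w'-k)\Big)+Cr\int_0^T\exp\Big(-\int_s^T(2w'-k)\Big)\dd s\le r\Big(1+\frac Cc\Big).
\]
Fix $r$ so small that the right side is less than $1$, and so small that this bound at $u=T$ implies $|Z(u_0+T)-\delta\zeta(T)|\le\delta|\zeta(T)|/2$. Since $V(\varphi_Ty,\delta\zeta(T))=r$, it follows that $|Z(u_0+T)|\ge r'$ for a constant $r'>0$.

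\emph{Removing the randomness of the initial value.} Since $w'\ge2w'-k\ge I'$,
\[
w(T(\gamma))-w(0)\ge\gamma,\qquad w(T(\gamma'))-w(T(\gamma))\ge\gamma'-\gamma\quad\text{for }\gamma<\gamma' .
\]
Thus $\gamma\mapsto\log\delta(\gamma)$ is monotone and has a $1$-Lipschitz inverse. Its image has Lebesgue measure at least $ct$ and lies in an interval $[-C_2t,-ct/2]$, where $C_2$ is nonrandom.

Take a version of $Z$ which is jointly measurable in $z_0$ and the sample point, and let $v_1,\dots,v_n$ be the standard basis. For $z_0=e^bv_i$, let $\mathcal E(b,i)$ be the event that $\sup_u|Z(u)|\ge r'$, and let $\mathcal E'(b,i)$ be the event that~\eqref{pre2} fails. The preceding steps give, a.s.,
\[
\sum_{i=1}^n\int_{-C_2t}^{-ct/2}\big(\one_{\mathcal E(b,i)}+\one_{\mathcal E'(b,i)}\big)\,\dd b\ge ct\,\one_{\Omega_t}.
\]
Take expectations. There is then a nonrandom $z_0$ with $|z_0|\le e^{-ct/2}$ and
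\[
\PP\Big\{\sup_u|Z(u)|\ge r'\Big\}\ge\frac{c\,\PP(\Omega_t)}{nC_2}-o(1).
\]
By~\eqref{Omega}, the right side stays away from zero as $t\to\infty$. So the trivial solution is unstable.
\end{proof}

\begin{corr}\label{cormain}
Suppose that the basins of the physical measures $\mu_1,\dots,\mu_p$ cover $m$-almost all of $M$, and that $m$-almost every point is regular.
\begin{enumerate}
\item[1)] If $\chi(\mu_i)>0$ for some $i$, then the trivial solution of~\eqref{fibre} is unstable.
\item[2)] Assume~\eqref{rate}, or the stronger condition~\eqref{lograte}. Then~\eqref{maxformula} holds. If also $\chi(\mu_i)<0$ for all $i$, then the trivial solution of~\eqref{fibre} is stochastically asymptotically stable.
\item[3)] Assume that $n=1$, or that the vectors $\big(g_j(x),\,G_j(x)v-\langle G_j(x)v,v\rangle v\big)$ span the tangent space at every $(x,v)\in M\times\mathbf S^{n-1}$. Then, for $z\ne0$ and with $S_i$ as in Theorem~\ref{thmarc},
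\[
\frac1t\log|\Phi(t)z|\ \Longrightarrow\ \frac{\sum_iS_i\,\chi(\mu_i)}{\sum_iS_i}.
\]
\end{enumerate}
\end{corr}

\begin{proof}
Part 1) is contained in Theorem~\ref{thmnonlin}. Under~\eqref{rate}, the set $K^*=K$ is the convex hull of the $\mu_i$. Since $\chi$ is affine, both outer terms of~\eqref{sandwich} equal $\max_i\chi(\mu_i)$. Theorems~\ref{thmlin} and~\ref{thmnonlin} give 2).

For $n=1$, part 3) follows from~\eqref{lognorm} and~\eqref{lamperti}. For $n\ge2$, the pair $(X(t),v(t))$ in~\eqref{lognorm} solves an equation of the form~\eqref{base} on $M\times\mathbf S^{n-1}$ which satisfies Assumption~\ref{as1}. The corresponding stationary law has first marginal $\pi$.

Along the lifted flow, the time average of $\langle A(x)v,v\rangle$ is $t^{-1}\log|\Psi_t(x)v|$. For uniformly distributed $v$, the variable $\log(|\Psi v|/\|\Psi\|)$ is bounded in probability, uniformly over nonzero matrices $\Psi$. So this time average converges in measure to $\chi(e^x)$. Theorem~\ref{thmlaw} for the lifted equation gives the limit $\sum_kP_k\chi(e^{\xi_k})$, whose law is identified as in the proof of Theorem~\ref{thmarc}.
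\end{proof}

\section{Examples}
The first example has two attractors, the second treats chaotic drifts, and the third shows that~\eqref{rate} cannot be omitted from part 2) of Corollary~\ref{cormain}.

\begin{exam}
Let $M=\RR/\mathbf Z$. Let $\rho$ be smooth with period $1/2$ and with exactly four zeros, all simple: sinks at $0,1/2$ and sources at $1/4,3/4$. For smooth $A$ and constants $\sigma\ne0$, $b$, $c$, consider
\begin{equation}\label{ex}
\dd X=\rho(X)\,\dd t+\sigma\,\dd B^1_{E_t},\qquad\dd Z=A(X)Z\,\dd t+bZ\,\dd E_t+cZ\,\dd B^2_{E_t}.
\end{equation}
Fix $\varepsilon>0$. Outside a set of exponentially small measure, an orbit stays within $\varepsilon$ of a sink from time $\varepsilon t$ on. Hence~\eqref{lograte} holds. By symmetry both basins have $\pi$-measure $1/2$.

Therefore the law of $X(t)$ tends to $\frac12(\delta_0+\delta_{1/2})$. The fraction of time spent near $0$ converges in law to $S_1/(S_1+S_2)$, which for $\beta=1/2$ has L\'evy's arcsine distribution. Almost surely, the limit points of this fraction fill $[0,1]$. For $z_0\ne0$,
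\[
\limsup_{t\to\infty}\frac1t\log|Z(t)|=\max\{A(0),A(1/2)\}\qquad\text{a.s.}
\]
If $A(0)=1$ and $A(1/2)=-100$, the trivial solution is unstable, although $\EE A(X(t))\to-49.5$.

If $A$ is negative at the sinks and positive at a source, the trivial solution is globally stochastically asymptotically stable for all $b$ and $c$. In this case no continuous $V(x,z)$ which is positive definite in $z$ can satisfy $L_1V\le0$ near $z=0$. Indeed, such a function would make the noiseless equation stable over that source.
\end{exam}

\begin{exam}
Let $\rho$ generate an Axiom A flow. By Bowen and Ruelle~\cite{BR}, each of its finitely many attractors carries a Sinai--Ruelle--Bowen (SRB) measure, and the basins of these measures cover almost all of $M$. Thus~\eqref{lamperti} holds for every elliptic noise, with the SRB measures as the $\mu_i$.

Suppose that the flow is a transitive Anosov flow, with SRB measure $\mu$. By the large deviation bound of Kifer~\cite{Kifer}, $m\{x:e_t^x\in\mathcal C\}$ decays exponentially for each closed $\mathcal C\subset\mathcal P(M)$ not containing $\mu$. So~\eqref{lograte} holds. Consequently $\Law X(t)\to\mu$, and $\Lambda_t\to\mu$ a.s., even when $\mu$ is singular with respect to $m$.
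\end{exam}

\begin{exam}
Consider~\eqref{ex} with $\sigma=1$ and a smooth drift $|\rho|\le1$ which is positive on $(0,1/2)$ and negative on $(1/2,1)$. Every orbit except the fixed point $0$ converges to $1/2$. So $\delta_{1/2}$ is the only physical measure, all points are regular, and $\Lambda_t\to\delta_{1/2}$ in probability.

By~\eqref{lowerpi}, $\pi((0,r))\ge\omega(r)>0$ for a function $\omega$ which is the same for all such drifts. Choose $r_j\downarrow0$, with $r_j\le1/8$, so slowly that $\sum_j\omega(r_j)=\infty$. Then choose $\rho$ so flat at $0$ that $\rho\le2^{-j-1}r_j$ on $(0,2r_j)$ for every $j$. Orbits starting in $(0,r_j)$ remain in $(0,2r_j)$ until time $2^{j+1}$. Hence, for $a<A(0)$ and all large $j$,
\[
\pi\{x:e_t^x(A)>a\}\ge\omega(r_j)\qquad\text{for }2^j\le t\le2^{j+1}.
\]
The integral in Theorem~\ref{thmlin} diverges, so $\lambda^*\ge A(0)$. If $A(0)>0>A(1/2)$, the trivial solution is unstable, although the only physical measure has a negative exponent.
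\end{exam}

\begin{thebibliography}{99}
\bibitem{Khas} R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.
\bibitem{AKO} L. Arnold, W. Kliemann, E. Oeljeklaus, Lyapunov exponents of linear stochastic systems, in: Lecture Notes in Math. 1186, Springer, 1986, pp. 85--125.
\bibitem{Kob} K. Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations, J. Theoret. Probab. 24 (2011) 789--820.
\bibitem{EF} S. Eule, R. Friedrich, Subordinated Langevin equations for anomalous diffusion in external potentials: biasing and decoupled external forces, EPL 86 (2009) 30008.
\bibitem{Wu1} Q. Wu, Stability of stochastic differential equations with respect to time-changed Brownian motions, arXiv:1602.08160 (2016).
\bibitem{Wu2} Q. Wu, Stability analysis for a class of nonlinear time-changed systems, arXiv:1602.07342 (2016).
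\bibitem{NN1} E. Nane, Y. Ni, Stability of the solution of stochastic differential equation driven by time-changed L\'evy noise, Proc. Amer. Math. Soc. 145 (2017) 3085--3104.
\bibitem{ZY} X. Zhang, C. Yuan, Razumikhin-type theorem on time-changed stochastic functional differential equations with Markovian switching, Open Math. 17 (2019) 689--699.
\bibitem{NN2} E. Nane, Y. Ni, Path stability of stochastic differential equations driven by time-changed L\'evy noises, ALEA Lat. Am. J. Probab. Math. Stat. 15 (2018) 479--507.
\bibitem{Young} L.-S. Young, What are SRB measures, and which dynamical systems have them?, J. Stat. Phys. 108 (2002) 733--754.
\bibitem{ABS} P. Ashwin, J. Buescu, I. Stewart, From attractor to chaotic saddle: a tale of transverse instability, Nonlinearity 9 (1996) 703--737.
\bibitem{Lam} J. Lamperti, An occupation time theorem for a class of stochastic processes, Trans. Amer. Math. Soc. 88 (1958) 380--387.
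\bibitem{BPY} M. Barlow, J. Pitman, M. Yor, Une extension multidimensionnelle de la loi de l'arc sinus, in: Lecture Notes in Math. 1372, Springer, 1989, pp. 294--314.
\bibitem{PY} J. Pitman, M. Yor, Arcsine laws and interval partitions derived from a stable subordinator, Proc. London Math. Soc. 65 (1992) 326--356.
\bibitem{RB} A. Rebenshtok, E. Barkai, Distribution of time-averaged observables for weak ergodicity breaking, Phys. Rev. Lett. 99 (2007) 210601.
\bibitem{SY} T. Sera, K. Yano, Multiray generalization of the arcsine laws for occupation times of infinite ergodic transformations, Trans. Amer. Math. Soc. 372 (2019) 3191--3209.
\bibitem{CMT} D. Coates, I. Melbourne, A. Talebi, Natural measures and statistical properties of non-statistical maps with multiple neutral fixed points, arXiv preprint (2024).
\bibitem{Kesten} H. Kesten, The limit points of a normalized random walk, Ann. Math. Statist. 41 (1970) 1173--1205.
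\bibitem{Erickson} K. B. Erickson, The strong law of large numbers when the mean is undefined, Trans. Amer. Math. Soc. 185 (1973) 371--381.
\bibitem{Pliss} V. A. Pliss, On a conjecture of Smale, Differ. Uravn. 8 (1972) 268--282.
\bibitem{Bertoin} J. Bertoin, Subordinators: examples and applications, in: Lecture Notes in Math. 1717, Springer, 1999, pp. 1--91.
\bibitem{Friedman} A. Friedman, Partial Differential Equations of Parabolic Type, Prentice-Hall, 1964.
\bibitem{DVJ} D. J. Daley, D. Vere-Jones, An Introduction to the Theory of Point Processes, Vol. I, 2nd ed., Springer, 2003.
\bibitem{BR} R. Bowen, D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975) 181--202.
\bibitem{Kifer} Y. Kifer, Large deviations in dynamical systems and stochastic processes, Trans. Amer. Math. Soc. 321 (1990) 505--524.
\end{thebibliography}

\end{document}
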